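# The Price of an Unknown Main Effect for Estimating Effect Modification in Gaussian Randomized Trials

Claude

*Autonomous unpublished manuscript*

## Abstract

Index models for treatment contrasts leave the main effect unspecified, but the main effect still limits how precisely the indices can be estimated. We determine this limit for a two-arm trial with equal assignment probabilities and Gaussian errors of known variance. We condition on well-spread covariates of fixed dimension, and the unknown link is a polynomial whose degree may grow as a small power of the sample size. The main effect ranges over an arbitrary known star-shaped class, bounded by a small power of the sample size. The information available in each direction equals the oracle information minus a weighted minimax risk for denoising the main effect. We prove the resulting lower bound for all estimators and construct one randomized estimator, not computationally efficient, that attains it for every linear functional of the indices. The formula gives the exact leading constant when the main effect cannot be learned. It gives the exact second-order term when the relevant denoising risks are of order $n^{-a}$, $0<a<1$.

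## 1 Introduction

A trial that aims to find who benefits from a treatment must separate effect modification from prognosis. Randomization keeps prognostic variation from biasing the comparison, but this variation still adds noise. How much of that noise can be removed depends on what is known about the main effect.

Liang and Yu [14] model the treatment contrast by a multiple index function and ask how estimation of the main effect contributes to efficiency. Their iMAVE method subtracts a fixed working main effect, and iMAVE2 subtracts a kernel estimate. Their Theorem 5.5 gives iMAVE2 the asymptotic variance it would have if the main effect were known. Its bandwidth condition requires smoothness above $p/2$, where $p$ is the number of covariates. Cross-fitting is known to reduce such requirements to consistency when the propensity score is known [4, 19]. These results do not say how closely an estimator can approach the oracle variance, or what replaces that variance when the main effect cannot be estimated consistently.

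The closest earlier work is by Golubev and Härdle [8]. They found the second-order minimax risk in a partially linear model whose univariate nuisance function lies in a Sobolev ellipsoid. Dalalyan, Golubev and Tsybakov [5] obtained an analogue for shift estimation. Both arguments use the asymptotic optimality of linear smoothers on ellipsoids. For general learners, Wager et al. [19] express the variance of an adjusted estimator through its prediction error, and Katsevich and Ramdas [11] do the same for the power of a test. Those formulas evaluate particular procedures. Sudijono, Dobriban and Tchetgen Tchetgen [18] develop sharp minimax theory for a different target, the average effect. We know of no matching bounds with exact constants for a general class of main effects.

We give such bounds in the Gaussian model of Section 2, under the conditions of Section 5. Their form is simplest when the minimax risk of recovering the main effect at the observed covariates is the same fraction $\rho$ of the error variance under every weighting of the subjects. Then
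$$
\text{minimax variance}=\frac{\text{oracle variance}}{1-\rho},
$$
up to an explicit remainder.

There are three contributions. First, the lower bound covers all estimators and has second-order accuracy. Second, one estimator attains it for all linear functionals at once. This requires neither convexity of the class nor any linearity or stability of its minimax denoisers. Third, we evaluate the bound in two cases. For a Hölder ball of any order $\gamma>0$, the relative excess variance has order $n^{-2\gamma/(2\gamma+p)}$. For a main effect that is only bounded, the worst-case variance of iMAVE can be reduced by a factor that approaches $\pi^2$ as the bound grows.

Several tools are borrowed. The lower bound combines Brown's identity [3] with the van Trees argument of Gill and Levit [7]. Adjusting outcomes after removing a hypothesized treatment effect follows Rosenbaum [16]. We also use Gaussian data splitting [13], a Monte Carlo form [15] of Stein's risk estimate [17], and a degrees-of-freedom correction like that of Bellec and Zhang [1]. Minimax denoising plays an analogous role in compressed sensing [6].

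## 2 A framework for contrasts and main effects

Fix $1\le d<p$. The covariates $x_1,\dots,x_n$ are fixed points in the unit ball of $\mathbb R^p$. We observe $(T_i,Y_i)$, where
$$
Y_i=\eta_i+T_if(x_i)+\xi_i,\qquad f(x)=\tfrac12 g(B^\top x),\qquad B=\begin{pmatrix}I_d\\ \Theta\end{pmatrix}. \tag{2.1}
$$
The $T_i$ are uniform on $\{-1,1\}$, the $\xi_i$ are standard normal, and all are independent. Any known error variance reduces to this case by scaling. Model (2.1) is the Gaussian, equal-allocation case of assumptions (a) and (b) in Section 4 of [14].

Write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. Write $\|\cdot\|_\infty$ for the supremum over the unit ball, and put $\|P\|_n^2=n^{-1}\sum_iP(x_i)^2$. Split $x=(x^1,x^2)\in\mathbb R^d\times\mathbb R^{p-d}$, with corresponding gradients $\nabla_1,\nabla_2$.

Let $\mathcal M(L)$ consist of the functions $f$ in (2.1) for which $g$ is a polynomial of degree at most $K$ and
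$$
|\Theta|\le L,\qquad \|f\|_\infty\le L,\qquad \inf_{|a|=1}\|a^\top\nabla_1f\|_\infty\ge 1/L.
$$
The last condition identifies $\Theta$. Smooth nonpolynomial links are discussed after Theorem 5.2.

The main effect $\eta=(\eta_1,\dots,\eta_n)$ belongs to a known nonempty compact set $\mathcal F\subset[-M,M]^n$. The set $\mathcal F$ and the numbers $K,L,M$ may depend on $n$. For weights $w_i\ge0$, define the minimax denoising risk
$$
r(w)=\inf_{\hat\eta}\sup_{\eta\in\mathcal F}E\sum_iw_i\{\hat\eta_i(\eta+\xi)-\eta_i\}^2,
\qquad \rho_n=r(1/n,\dots,1/n).
$$
No treatment appears in this auxiliary problem.

Our target is $\langle v,\Theta\rangle$, where $|v|=1$. The normalized risk of an estimator is
$$
\mathcal R(\hat\Theta;f,\eta)=nE_{f,\eta}\langle v,\hat\Theta-\Theta\rangle^2 .
$$

## 3 Tangent spaces and least favorable information

The tangent functions at $f$ are
$$
\delta_{U,h}(x)=(x^2)^\top U\nabla_1f(x)+h(B^\top x),
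$$
where $U$ perturbs $\Theta$ and $h$ is a polynomial of degree at most $K$. Define
$$
\mathcal I(\delta)=\|\delta\|_n^2-r(\delta^2/n),
$$
where $\delta^2/n$ denotes the weights $\delta(x_i)^2/n$. For a prior $\pi$ on $\mathcal F$, let $m_i(\pi)=E\operatorname{Var}(\eta_i\mid\eta+\xi)$.

**Theorem 3.1.** *Suppose that $\eta$ in (2.1) is drawn from $\pi$, independently of $(T,\xi)$. The Fisher information of the whole sample in direction $\delta$ is*
$$
\sum_i\delta(x_i)^2\{1-m_i(\pi)\}.
$$
*Its infimum over $\pi$ is $n\mathcal I(\delta)$, and $\mathcal I(\delta)\ge\|\delta\|_n^2/(1+M^2)$.*

The prior may make the main effects strongly dependent. Randomization removes all cross terms from the information regardless of this dependence. We therefore define
$$
V(f)=\sup_{(U,h)\ne0}\frac{\langle v,U\rangle^2}{\mathcal I(\delta_{U,h})},
\qquad
V_0(f)=\sup_{(U,h)\ne0}\frac{\langle v,U\rangle^2}{\|\delta_{U,h}\|_n^2}. \tag{3.1}
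$$

Here $V_0$ is the information bound when $\eta$ is known. Optimizing over $h$ removes the projection onto functions of the index. Thus $V_0$ is the fixed-design, polynomial version of the bound given by the efficient score in [14].

Let $\delta_0$ be the tangent function whose empirical inner product with every $\delta_{U,h}$ is $\langle v,U\rangle$. Then $V_0=\|\delta_0\|_n^2$. We write $r_0(f)=r(\delta_0^2/n)$.

## 4 Estimation and algorithm

Fix $b\in(0,1)$ and put $\varepsilon=n^{-b/(2p+18)}$. Consider the vectors $(P(x_i))_{i\le n}$, where $P$ ranges over polynomials on $\mathbb R^p$ of degree at most $K$. Let the columns of the $n\times k$ matrix $\Phi$ be an orthonormal basis of this space, and denote its rows by $\phi_i^\top$. Set
$$
A=\operatorname{diag}(T)\Phi,\qquad c(f)=n^{-1/2}\Phi^\top(f(x_i))_{i\le n}.
$$
Then $A^\top A=I_k$ and $Y=\eta+\sqrt n\,Ac(f)+\xi$. All auxiliary Gaussian vectors below are standard and drawn independently.

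### 4.1 A denoiser for all weights

A minimax denoiser controls the expected loss for one weighting. We need to control the realized loss for many weightings, without losing a constant factor.

Partition the unit ball into $O(\varepsilon^{-p})$ cells of diameter at most $\varepsilon$. For a unit vector $u\in\mathbb R^k$, put $w_i(u)=(\phi_i^\top u)^2$. Let $\bar w_i(u)$ be the largest of these weights in the cell containing $x_i$.

Take a $1/n$-net of the unit sphere with at most $(3n)^k$ points. For each $u$ in the net, choose a denoiser $\zeta_u$ whose maximal risk with weights $\bar w(u)$ is at most $r(\bar w(u))+1/n$. Given an input $y\in\mathbb R^n$, proceed as follows.

1. Draw $Z_0$ and form
$$
y^{(1)}=y+\sqrt{\varepsilon(1+\varepsilon)}\,Z_0,\qquad y^{(2)}=y-\sqrt{(1+\varepsilon)/\varepsilon}\,Z_0.
$$
2. Put $s^2=(1+\varepsilon)^2+\varepsilon$. For each $u$ in the net and $1\le j\le\lceil\exp(\varepsilon^{-6})\rceil$, form the candidate
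$$
s\,\zeta_u\{(y^{(1)}+\sqrt\varepsilon Z_j)/s\},
$$
and clip its coordinates to $[-M,M]$.
3. On each cell, use the candidate closest to $y^{(2)}$ on that cell. Call the assembled vector $\mathcal D(y)$.

### 4.2 Estimation of the indices

1. Replace the component of $Y$ that carries the treatment effect by noise:
$$
R=(I-AA^\top)Y+\sqrt{1+\varepsilon^{-2}}\,AN_0 .
$$
2. Draw $Z=(z_1,\dots,z_n)$ and compute $\hat\eta=\mathcal D(R+\sqrt\varepsilon Z)$. Set
$$
\hat D=\varepsilon^{-1/2}\sum_i\phi_i\phi_i^\top\hat\eta_iz_i,\qquad
\hat\Lambda=\sum_i\phi_i\phi_i^\top(R_i-\hat\eta_i)^2+2\hat D-I.
$$
3. Compute
$$
\hat c=n^{-1/2}\{A^\top(Y-R)+(I-\hat D)^{-1}A^\top(R-\hat\eta)\}.
$$
4. Minimize $\{\hat c-c(f')\}^\top(I-\hat\Lambda)\{\hat c-c(f')\}$ over index polynomials $f'$ of degree at most $K$ with $|\Theta'|\le2L$ and $\|f'\|_\infty\le2L$. Return the minimizing $\Theta'$ as $\hat\Theta^*$.

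If $I-\hat D$ or $I-\hat\Lambda$ is not positive definite, return zero. The matrix $\hat D$ estimates the degrees of freedom used by the denoiser, and $\hat\Lambda$ estimates its loss. The algorithm does not depend on $v$.

## 5 Theoretical results

We answer three questions. Can an estimator do better than $V$? Is $V$ attainable? When is it close to $V_0$? The conditions are as follows.

- **(C.1)** There is a fixed $C_0$ with the following property. Every ball of radius $t\in[(\log^2n/n)^{1/p},1]$ centered in the unit ball contains between $nt^p/C_0$ and $C_0nt^p$ design points.
- **(C.2)** The class $\mathcal F$ is star-shaped: $t\eta\in\mathcal F$ whenever $\eta\in\mathcal F$ and $0\le t\le1$.
- **(C.3)** $1\le K,L,M\le n^\kappa$.

Condition (C.1) holds with probability tending to one for independent covariates whose density is bounded above and away from zero on the ball. Condition (C.2) allows all convex classes containing zero, as well as unions of such classes.

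Throughout, $\kappa>0$ is a sufficiently small constant depending only on $(p,b)$. The results hold for $n\ge n_0(p,b,C_0)$, uniformly over everything else. Put
$$
e_n=n^{-\kappa}\rho_n+n^{-1+b},\qquad
\mathcal N(f_0)=\{f\in\mathcal M(L):\|f-f_0\|_\infty\le\sqrt\varepsilon\}.
$$

**Theorem 5.1.** *Under model (2.1), (C.1) and (C.3), every possibly randomized estimator satisfies*
$$
\sup_{f\in\mathcal N(f_0),\ \eta\in\mathcal F}\{\mathcal R(\hat\Theta;f,\eta)-V(f)\}\ge-e_n
$$
*for every $f_0\in\mathcal M(L/2)$ and every unit $v$.*

The estimator in this theorem is allowed to know $f_0$ and $\mathcal F$. The bound also applies to any larger model that contains Gaussian errors.

**Theorem 5.2.** *Under model (2.1) and (C.1)–(C.3), the estimator of Section 4 satisfies*
$$
\mathcal R(\hat\Theta^*;f,\eta)\le V(f)+e_n
$$
*for all $f\in\mathcal M(L)$, all $\eta\in\mathcal F$ and all unit $v$.*

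The upper bound extends to sufficiently smooth links. Suppose that the true half-contrast is uniformly within $n^{-3}$ of some $f\in\mathcal M(L)$ with the same $\Theta$. The two laws differ by at most $n^{-5/2}$ in total variation, so the risk changes by at most $9L^2n^{-3/2}$. By Jackson's approximation theorem, with $K=\lfloor n^\kappa\rfloor$, this covers any fixed nondegenerate link having more than $3/\kappa$ continuous derivatives. The bound $V$ is then evaluated at the approximant.

Define the local price of the unknown main effect by
$$
\mathcal P_n(f_0)=\inf_{\hat\Theta}\sup_{f\in\mathcal N(f_0),\ \eta\in\mathcal F}\{\mathcal R(\hat\Theta;f,\eta)-V_0(f)\}.
$$

**Corollary 5.1.** *Under the conditions of Theorem 5.2, at every $f_0\in\mathcal M(L/2)$,*
$$
|\mathcal P_n-(V-V_0)|\le2e_n,\qquad r_0\le V-V_0\le(1+M^2)r_0.
$$
*In particular, for bounded $M$, we have $\mathcal P_n\to0$ if and only if $r_0\to0$. If $\rho_n\le n^{-b}$, then*
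$$
|\mathcal P_n-r_0|\le3e_n .
$$

Suppose that $r_0$ and $\rho_n$ both have order $n^{-a}$, with $0<a<1$. Choosing $b<\min(a,1-a)$ gives $\mathcal P_n\sim r_0$. The second-order term is therefore the weighted minimax denoising risk, including its constant.

## 6 Application to two classes of main effects

### 6.1 Smooth main effects

**Corollary 6.1.** *Assume (2.1), (C.1) and (C.3). Let $\mathcal F$ be the restriction to the design of a Hölder ball of fixed radius $M$ and order $\gamma>0$. Take $b<p/(2\gamma+p)$, and let $f_0\in\mathcal M(L/2)$ have gradient bounded uniformly in $n$. Then*
$$
\mathcal P_n(f_0)\asymp n^{-2\gamma/(2\gamma+p)}V_0(f_0).
$$

No modification of iMAVE2 can approach the oracle risk faster, uniformly over this model. There is no change of behavior at $\gamma=p/2$.

### 6.2 Main effects without smoothness

Let $\omega(M)$ be the minimax squared-error risk for estimating $\mu\in[-M,M]$ from one $N(\mu,1)$ observation.

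**Corollary 6.2.** *Assume (2.1), (C.1) and (C.3). Partition the subjects into known groups of size $q$. Let $\mathcal F$ contain all vectors in $[-M,M]^n$ that are constant within groups. Then Theorems 5.1 and 5.2 hold with*
$$
V(f)=\frac{V_0(f)}{1-\omega(M\sqrt q)/q}.
$$

For $q=1$, only boundedness is assumed. Bickel [2] proved that $1-\omega(M)\sim\pi^2/M^2$ as $M\to\infty$. The optimal variance inflation is thus asymptotic to $M^2/\pi^2$. This case parallels Huber's least-information theory for location [9].

For comparison, take a zero working main effect and $|\eta|=M$. The variance formula for iMAVE in Theorem 5.3 of [14] then has inflation $1+M^2$. Predicting a subject's main effect from other subjects cannot reduce the worst-case residual variance, since the main effects may be independent signs times $M$. So the familiar expression "error variance plus prediction error" can exceed the minimax inflation by a factor approaching $\pi^2$.

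## 7 Discussion

In the model studied here, the efficiency lost to an unknown main effect is determined by a denoising problem that involves no treatment. This complements recent minimax results for partially linear models with an unknown treatment mechanism [10], where nuisance estimation can change the convergence rate.

The upper bound uses Gaussian errors, a known variance and a known class $\mathcal F$. Its estimator establishes attainability and is not a practical algorithm. The lower bound is conditional on the design. It uses all nearby links of degree at most $K$, so it is not a statement about a fixed Hölder ball of links. We have not treated rough links, unequal allocation or more than two arms.

## Supplemental Materials

### S.1 Conventions and polynomial bounds

In Sections S.1–S.5 and in the proof of Corollary 5.1, both $x\lesssim y$ and $x=O_*(y)$ mean $|x|\le n^{C\kappa}y$ for large $n$, where $C$ depends only on $p$. Constants, logarithms and fixed powers of $K,L,M,k$ are thus $O_*(1)$. Put
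$$
a_n=\varepsilon\rho_n+\varepsilon^{-p-9}/n=\varepsilon\rho_n+n^{-1+b/2}.
$$
We choose $\kappa$ last, so that the finitely many factors $n^{C\kappa}$ are negligible against $\varepsilon^{-1/4}$. Each error $O_*(a_n)$ is then at most $e_n$. An event is *overwhelming* if its complement has probability smaller than every fixed power of $1/n$, uniformly in the parameters.

Kellogg's inequality [12] states that $\|\nabla P\|_\infty\le K^2\|P\|_\infty$ for a polynomial of degree at most $K$ on the unit ball. Hence $|P|\ge\|P\|_\infty/2$ within distance $1/(2K^2)$ of a maximizer. By (C.1), $\|P\|_\infty\lesssim\|P\|_n$. The same argument applies to the Lebesgue $L^2$ norm. Consequently, for unit $u$,
$$
|\phi_i|^2\lesssim1/n,\qquad 0\le\bar w_i(u)-w_i(u)\lesssim\varepsilon/n. \tag{S.1}
$$

Put $O_\Theta=B(B^\top B)^{-1/2}$. Let $(P_j)$ be an $L^2$-orthonormal basis of the polynomials of degree at most $K$ on the unit ball of $\mathbb R^d$. We use the coordinates
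$$
\vartheta=(\Theta,\beta),\qquad f_\vartheta(x)=\sum_j\beta_jP_j(O_\Theta^\top x).
$$
Write $c(\vartheta)=c(f_\vartheta)$ and $J=\partial c/\partial\vartheta$. Pad $v$ with zeros in the $\beta$ coordinates. Let $\mathcal K$ be the compact set searched in Step 4 of Section 4.2.

**Lemma S.1.** *The first three derivatives of $c$ are $O_*(1)$ within distance one of $\mathcal K$. If $f_\vartheta\in\mathcal M(L)$ and $\vartheta'\in\mathcal K$, then*
$$
|\vartheta-\vartheta'|\lesssim|c(\vartheta)-c(\vartheta')|.
$$
*In particular, $\|(J^\top J)^{-1}\|\lesssim1$ on $\mathcal M(L)$.*

*Proof.* The map $O_\Theta^\top$ sends the unit ball onto the unit ball. Thus $|\beta|$ and $\|f_\vartheta\|_\infty$ agree up to $O_*(1)$ factors. The derivative bounds follow from Kellogg's inequality and $B^\top B\succeq I$.

Since $\nabla_2f=\Theta\nabla_1f$,
$$
(\Theta-\Theta')\nabla_1f=\nabla_2(f-f')-\Theta'\nabla_1(f-f').
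$$
Applying the identification condition to each row gives $|\Theta-\Theta'|\lesssim\|f-f'\|_\infty$. Next,
$$
|\beta-\beta'|\lesssim\|f_{\Theta',\beta}-f_{\Theta',\beta'}\|_\infty\lesssim|\Theta-\Theta'|+\|f-f'\|_\infty.
$$
Finally, $\|f-f'\|_\infty\lesssim\|f-f'\|_n=|c(\vartheta)-c(\vartheta')|$. Letting $\vartheta'\to\vartheta$ proves the last claim. ∎

The same bounds show that a coordinate perturbation of size $O_*(\sqrt\varepsilon)$ takes $\mathcal M(L/2)$ into $\mathcal M(L)$, and takes $\mathcal M(L)$ into the interior of $\mathcal K$.

### S.2 Proof of Theorem 3.1

Let $p_\pi$ be the density of $y=\eta+\xi$. Then $\psi(y)=-\nabla\log p_\pi(y)=E(\xi\mid y)$, so $E\psi_i^2=1-m_i(\pi)$.

The data have density $2^{-n}p_\pi\{(Y_i-T_if(x_i))_i\}$. The score in direction $\delta$ is therefore $\sum_iT_i\delta(x_i)\psi_i(y)$. Since $T$ is independent of $y$, its variance is the stated sum.

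The minimax theorem for a compact Gaussian parameter set gives
$$
r(w)=\sup_\pi\sum_iw_im_i(\pi). \tag{S.2}
$$
This identifies the infimum. The estimator $M^2y_i/(1+M^2)$ shows that $m_i(\pi)\le M^2/(1+M^2)$, which proves the last assertion. ∎

We record some consequences. By (S.2),
$$
|r(w)-r(w')|\le n\rho_n\max_i|w_i-w_i'|. \tag{S.3}
$$
Put $\Lambda_\pi=\sum_i\phi_i\phi_i^\top m_i(\pi)$. Then
$$
\|\Lambda_\pi\|\le\frac{M^2}{1+M^2},\qquad \|\Lambda_\pi\|\lesssim\rho_n. \tag{S.4}
$$
Exchanging the two suprema in (3.1) gives
$$
V=\sup_\pi V_\pi,\qquad V_\pi=v^\top\{J^\top(I-\Lambda_\pi)J\}^{-1}v,\qquad V_0=v^\top(J^\top J)^{-1}v.
$$
All three are $O_*(1)$. Moreover,
$$
V_\pi-V_0=v^\top\{J^\top(I-\Lambda_\pi)J\}^{-1}J^\top\Lambda_\pi J(J^\top J)^{-1}v.
$$
Lemma S.1 and (S.4) now yield, uniformly in $\pi$,
$$
|\nabla_\vartheta(V_\pi-V_0)|\lesssim\rho_n. \tag{S.5}
$$

### S.3 Proof of Theorem 5.1

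Let $\vartheta_0$ represent $f_0$. The coordinate box of half-width $\varepsilon$ around $\vartheta_0$ lies in $\mathcal N(f_0)$. Choose $\pi$ with $V_\pi(\vartheta_0)\ge V(\vartheta_0)-1/n$. Since (S.5) is uniform over priors, $V_\pi\ge V-O_*(a_n)$ throughout the box.

Draw $\eta$ from $\pi$. Independently, draw $\vartheta$ from the product cosine-squared density $\lambda$ on the box. Write $p_\vartheta$ for the density of the data after integrating out $\eta$. Define
$$
\alpha(\vartheta)=\{J^\top(I-\Lambda_\pi)J\}^{-1}v,\qquad
S=\frac{\operatorname{div}_\vartheta(\lambda\alpha p_\vartheta)}{\sqrt n\,\lambda p_\vartheta},\qquad
X=\sqrt n\langle v,\hat\Theta-\Theta\rangle.
$$
We may clip $\langle v,\hat\Theta\rangle$ to the range of the target over the box.

Integration by parts gives $EXS=\int\lambda V_\pi$. The score has conditional mean zero, so Theorem 3.1 gives
$$
ES^2=\int\lambda V_\pi+\frac1n\int\frac{\{\operatorname{div}(\lambda\alpha)\}^2}{\lambda}
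=\int\lambda V_\pi+O_*\Big(\frac1{n\varepsilon^2}\Big).
$$
Here we used that $\alpha$ and its derivative are $O_*(1)$. Therefore
$$
EX^2\ge2EXS-ES^2\ge\int\lambda V-O_*(a_n).
$$
The supremum in the theorem is at least the corresponding prior average. ∎

### S.4 The simultaneous denoiser

**Lemma S.2.** *Let $y\sim N(\eta+a,(1+\varepsilon)I)$, where $\eta\in\mathcal F$ and $|a|\le\varepsilon^{-2}$. With overwhelming probability, for all unit $u$,*
$$
\sum_iw_i(u)\{\mathcal D(y)_i-\eta_i\}^2\le r(w(u))+O_*(a_n).
$$

*Proof.* The vectors $y^{(1)}$ and $y^{(2)}$ are independent, each with mean $\eta+a$. Their coordinate variances are $(1+\varepsilon)^2$ and at most $4/\varepsilon$, respectively.

*The list contains good candidates.* Fix $u$ in the net. By (C.2), $\eta/s\in\mathcal F$. Under $N(\eta,s^2I)$, the clipped rule $s\zeta_u(\cdot/s)$ thus has $\bar w(u)$-weighted risk at most
$$
r_u=s^2\{r(\bar w(u))+1/n\}.
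$$
Let $G_u$ be the set of inputs on which its loss is at most $(1+\varepsilon)r_u$. By Markov's inequality, this set has probability at least $\varepsilon/2$.

Put $q_u(x)=P(x+\sqrt\varepsilon Z\in G_u)$. The set $H_u=\{q_u\ge\varepsilon/4\}$ has probability at least $\varepsilon/4$ under the law of $y^{(1)}-a$. Gaussian concentration gives
$$
P\{\operatorname{dist}(y^{(1)}-a,H_u)\ge\varepsilon^{-2}\}\le(4/\varepsilon)\exp(-\varepsilon^{-4}/16).
$$
A union bound over the net shows that, overwhelmingly, $y^{(1)}$ is at distance less than $2\varepsilon^{-2}$ from every $H_u$.

Applying Cauchy–Schwarz to the Gaussian likelihood ratio gives
$$
q_u(x')^2\le q_u(x)\exp(|x-x'|^2/\varepsilon).
$$
Thus $q_u(y^{(1)})\ge(\varepsilon/4)^2\exp(-4\varepsilon^{-5})$. There are at least $\exp(\varepsilon^{-6})$ conditionally independent attempts. Overwhelmingly, therefore, each $u$ in the net has a candidate with loss at most $(1+\varepsilon)r_u$.

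*Selection preserves the constant.* The list is independent of $y^{(2)}$, and the logarithm of its size is at most $2\varepsilon^{-6}$. By a Gaussian union bound, overwhelmingly,
$$
|\langle y^{(2)}-\eta,\zeta-\eta\rangle_Q|\le\varepsilon^{-4}|\zeta-\eta|_Q
$$
for all candidates $\zeta$ and cells $Q$. The subscript restricts a vector to the cell.

Expanding the two squared distances to $y^{(2)}$ shows that $|\mathcal D(y)-\eta|_Q\le|\zeta-\eta|_Q+2\varepsilon^{-4}$. Hence
$$
|\mathcal D(y)-\eta|_Q^2\le(1+\varepsilon)|\zeta-\eta|_Q^2+8\varepsilon^{-9}.
$$
Take the good candidate for $u$, multiply by the value of $\bar w(u)$ on $Q$, and sum over cells. The loss is at most
$$
(1+\varepsilon)^2r_u+O_*(\varepsilon^{-p-9}/n)=r(w(u))+O_*(a_n),
$$
by (S.1) and (S.3). Both the loss and $r(w(u))$ are $O_*(1)$-Lipschitz in $u$. The bound therefore extends from the net to the sphere. ∎

### S.5 Proof of Theorem 5.2

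**Step 1: an exact decomposition.** Represent the noise added in Step 1 of Section 4.2 as $A(\varepsilon^{-1}N'+N'')$, with $N',N''$ independent and standard normal. Define
$$
N=A^\top\xi,\qquad \xi'=(I-AA^\top)\xi+AN'',\qquad h=\varepsilon^{-1}N'-A^\top\eta.
$$
Given $T$, the vectors $N,\xi',N'$ are independent and standard normal. Hence $T,N,\xi',N'$ are mutually independent. We have
$$
R=\eta+e,\qquad e=\xi'+Ah.
$$
Put $\Delta=\hat\eta-\eta$ and $\Gamma=I-\hat D$. Whenever $\Gamma$ is invertible, direct substitution gives
$$
\sqrt n\{\hat c-c(f)\}=N+W,\qquad
W=-\Gamma^{-1}\sum_iT_i(\Delta_iI-e_i\hat D)\phi_i. \tag{S.6}
$$
In this section $e_i$ denotes a coordinate of $e$. The vector $N$ is independent of all the variables used to form $W$ and $\hat\Lambda$.

**Step 2: a reference law.** Let $P^\circ$ be the law under which $h\sim N(0,\varepsilon^{-2}I)$ is independent of $T$. Leave $N$, $\xi'$ and the subsequent randomization unchanged. The likelihood ratio $\mathcal L=dP/dP^\circ$ satisfies
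$$
E^\circ\mathcal L^2=E\exp(\varepsilon^2|A^\top\eta|^2)\le(1-2\varepsilon^2M^2)^{-k/2}.
$$
To obtain the inequality, use $E\exp(t^\top A^\top\eta)\le\exp(M^2|t|^2/2)$ and integrate over $t\sim N(0,2\varepsilon^2I)$. Consequently,
$$
E^\circ(\mathcal L-1)^2\lesssim\varepsilon^2. \tag{S.7}
$$
In particular, events that are overwhelming under $P^\circ$ are overwhelming under $P$.

Let $\mathcal G$ be generated by $h$, $R$, $Z$ and the internal randomization of $\mathcal D$. Under $P^\circ$, Bayes' formula shows that the $T_i$ are conditionally independent given $\mathcal G$, with
$$
E^\circ(T_i\mid\mathcal G)=\tanh(e_i\phi_i^\top h). \tag{S.8}
$$
The output of the denoiser is $\mathcal G$-measurable. This is why no stability assumption on it is needed.

**Step 3: the matrices.** Define the $\mathcal G$-measurable matrices
$$
\Lambda=\sum_i\phi_i\phi_i^\top\Delta_i^2,\qquad
D=\sum_i\phi_i\phi_i^\top\Delta_ie_i,\qquad
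G=\sum_i\phi_i\phi_i^\top e_i^2,
$$
and put $\nu=\varepsilon^{-2}n^{-1/2}$. Under $P^\circ$, overwhelmingly, $|h|\le\varepsilon^{-2}$ and $\max_i|e_i|\lesssim1$. In that case $\max_i|\phi_i^\top h|\lesssim\nu$. We have
$$
D-\hat D=\sum_i\phi_i\phi_i^\top\{\hat\eta_i(\xi_i'-z_i/\sqrt\varepsilon)-\eta_i\xi_i'+\Delta_iT_i\phi_i^\top h\}.
$$
The vector $\xi'-Z/\sqrt\varepsilon$ is independent of $(\xi'+\sqrt\varepsilon Z,T,h)$, and hence of $\hat\eta$. Gaussian and chi-squared tail bounds, together with (S.1), give overwhelmingly
$$
\|D-\hat D\|+\|G-I\|+\|\hat\Lambda-\Lambda\|\lesssim\nu. \tag{S.9}
$$
For the last term we used $\hat\Lambda-\Lambda=G-I+2(\hat D-D)$.

Lemma S.2, applied conditionally on $(T,h)$, gives overwhelmingly
$$
u^\top\Lambda u\le r(w(u))+O_*(a_n)\qquad\text{for all }|u|=1. \tag{S.10}
$$
Let $\mathcal E\in\mathcal G$ be the overwhelming event on which all the bounds of this step hold. On $\mathcal E$,
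$$
\|\Lambda\|\lesssim\rho_n+a_n,\qquad \|\Lambda\|\le1-\frac1{2(1+M^2)}.
$$
Cauchy–Schwarz gives $\|D\|^2\le\|\Lambda\|\|G\|$. It follows that $\|\hat D\|^2\lesssim\rho_n+a_n$. It also follows that $\Gamma$, $I-\Lambda$ and $I-\hat\Lambda$ are positive definite, with inverses of norm $O_*(1)$.

**Step 4: the covariance.** Work on $\mathcal E$ under $P^\circ$. By (S.8) and $|\tanh x-x|\le|x|^3$, the sum in (S.6) has conditional mean
$$
(D-\hat DG)h+O_*(\sqrt n\,\nu^3)=O_*(\varepsilon^{-2}\nu).
$$
Its squared norm is $O_*(a_n)$. Since each conditional variance of $T_i$ is at most one, the conditional covariance of the sum is at most
$$
\Lambda-D\hat D-\hat DD+\hat DG\hat D
=\Lambda-\hat D^2+O_*(\nu\|\hat D\|)
=\Lambda-\hat D^2+O_*(a_n).
$$
The last step uses $2\nu\|\hat D\|\le\varepsilon\|\hat D\|^2+\nu^2/\varepsilon$.

Since $\Gamma^2-\hat D^2=2\Gamma-I$, we obtain
$$
\begin{aligned}
I+E^\circ(WW^\top\mid\mathcal G)
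&\preceq2\Gamma^{-1}-\Gamma^{-1}(I-\Lambda)\Gamma^{-1}+O_*(a_n)I\\
&\preceq(I-\Lambda)^{-1}+O_*(a_n)I.
\end{aligned} \tag{S.11}
$$
The second inequality follows by expanding $(\Gamma^{-1}-\Omega^{-1})\Omega(\Gamma^{-1}-\Omega^{-1})\succeq0$, with $\Omega=I-\Lambda$.

The squared norms of the coefficients of the $T_i$ in (S.6) sum to $O_*(\rho_n+a_n)$. Hoeffding's inequality therefore gives
$$
E^\circ(|W|^j\mid\mathcal G)\lesssim(\rho_n+a_n)^{j/2},\qquad 1\le j\le16, \tag{S.12}
$$
and shows that $|W|\lesssim1$ overwhelmingly. By (S.7), the same moment bounds hold for $E(1_{\mathcal E}|W|^j)$ when $j\le8$.

**Step 5: the linear term.** For a positive definite matrix $H$, let $\ell(H)=HJ(J^\top HJ)^{-1}v$. Whenever $J^\top\ell=v$, orthogonality gives
$$
\ell^\top H^{-1}\ell=v^\top(J^\top HJ)^{-1}v+\{\ell-\ell(H)\}^\top H^{-1}\{\ell-\ell(H)\}. \tag{S.13}
$$
Put $\hat\ell=\ell(I-\hat\Lambda)$. On $\mathcal E$, (S.9) and (S.13) yield
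$$
\hat\ell^\top\Omega^{-1}\hat\ell=v^\top(J^\top\Omega J)^{-1}v+O_*(\nu^2).
$$
Let $\delta$ be the tangent function with coordinate vector $t$. By (S.10) and the last assertion of Theorem 3.1,
$$
t^\top J^\top\Omega Jt\ge\mathcal I(\delta)-O_*(a_n)\|\delta\|_n^2\ge\{1-O_*(a_n)\}\mathcal I(\delta).
$$
Hence $\hat\ell^\top\Omega^{-1}\hat\ell\le V+O_*(a_n)$.

Consider the excess
$$
F=1_{\mathcal E}\{|\hat\ell|^2-V_0+(\hat\ell^\top W)^2\}.
$$
By (S.11) and $V\ge V_0$, we have $E^\circ F\le V-V_0+O_*(a_n)$. Taking $H=I$ in (S.13) shows that, on $\mathcal E$,
$$
0\le|\hat\ell|^2-V_0\lesssim\|\hat\Lambda\|^2\lesssim\rho_n+a_n.
$$
Thus $E^\circ F^2\lesssim(\rho_n+a_n)^2$, by (S.12). By (S.7), changing from $P^\circ$ to $P$ changes the mean of $F$ by $O_*\{\varepsilon(\rho_n+a_n)\}=O_*(a_n)$. Independence of $N$ now gives
$$
E[1_{\mathcal E}\{\hat\ell^\top(N+W)\}^2]\le V_0+EF\le V+O_*(a_n). \tag{S.14}
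$$

**Step 6: curvature of the index model.** Work on the overwhelming event where $\mathcal E$ holds and $|N|+|W|\lesssim1$. Put $x=\hat c-c(\vartheta)$ and $t=\hat\vartheta-\vartheta$. Comparing the criterion at $\hat\vartheta$ and at $\vartheta$, and using Lemma S.1, gives $|t|\lesssim n^{-1/2}$. The minimizer is therefore interior to $\mathcal K$.

With $\hat\Omega=I-\hat\Lambda$, Taylor expansion of the first-order condition gives
$$
J^\top\hat\Omega\{x-Jt-\tfrac12c''[t,t]\}+c''[t,\cdot]^\top\hat\Omega(x-Jt)=O_*(n^{-3/2}).
$$
First solve this to order $1/n$, and then substitute that solution into the quadratic terms. The result is
$$
\sqrt n\,v^\top t=\hat\ell^\top(N+W)+n^{-1/2}Q(N+W)+O_*(1/n).
$$
Here $Q$ is a homogeneous quadratic polynomial. Its coefficients are $O_*(1)$ and depend only on $\vartheta$, $v$ and $\hat\Omega$. Squaring gives
$$
n(v^\top t)^2=\{\hat\ell^\top(N+W)\}^2+2n^{-1/2}\hat\ell^\top(N+W)\,Q(N+W)+O_*(1/n).
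$$

The loss is always at most $9nL^2$, and the polynomial terms have $O_*(1)$ second moments on $\mathcal E$. We may thus take expectations over all of $\mathcal E$, and discard its complement, with negligible error.

The middle term is a homogeneous cubic in $N+W$. Its average over the independent Gaussian vector $N$ vanishes at $W=0$ and is $O_*\{n^{-1/2}(|W|+|W|^3)\}$. By the moment bounds of Step 4, its expectation is
$$
O_*\{\sqrt{(\rho_n+a_n)/n}\}=O_*(a_n).
$$
Together with (S.14), this proves the theorem. ∎

### S.6 Proofs of the corollaries

*Proof of Corollary 5.1.* By Lemma S.1 and (S.5), $V-V_0$ varies by $O_*(\sqrt\varepsilon\rho_n)\le e_n$ over $\mathcal N(f_0)$. Theorems 5.1 and 5.2 then give the first assertion.

Put $\ell_0=\ell(I)$. Then $r_0=\sup_\pi\ell_0^\top\Lambda_\pi\ell_0$. Insert $t=(J^\top J)^{-1}v$ in
$$
V_\pi=\sup_t\{2v^\top t-t^\top J^\top(I-\Lambda_\pi)Jt\},
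$$
and apply (S.13) with $H=I-\Lambda_\pi$ and $\ell=\ell_0$. These two steps give
$$
\ell_0^\top\Lambda_\pi\ell_0\le V_\pi-V_0\le\ell_0^\top\{(I-\Lambda_\pi)^{-1}-I\}\ell_0
\le\frac{\ell_0^\top\Lambda_\pi\ell_0}{1-\|\Lambda_\pi\|}.
$$
The first bound in (S.4) proves $r_0\le V-V_0\le(1+M^2)r_0$. The second gives $V-V_0-r_0=O_*(\rho_n^2)$, which is at most $e_n$ when $\rho_n\le n^{-b}$. The equivalence follows because $\rho_n\le1$ and hence $e_n\to0$. ∎

*Proof of Corollary 6.1.* Put $H=n^{-1/(2\gamma+p)}$. We show that
$$
r(w)\asymp H^{2\gamma}\sum_iw_i
$$
uniformly in $w$, with constants independent of $n$.

For the upper bound, fit a polynomial of degree $\lceil\gamma\rceil-1$ by least squares to the observations within distance $H$ of $x_i$. The intersection of this neighborhood with the unit ball contains a ball of radius $H/2$. The argument of Section S.1, rescaled and applied at this fixed degree, bounds $|P(x_i)|$ by a constant times the local empirical root mean square of $P$. The fitted value therefore has weights with bounded absolute sum and with squared sum $O\{(nH^p)^{-1}\}$. Its risk is $O(H^{2\gamma})$.

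For the lower bound, take a nonzero smooth bump $\chi$ supported in the open unit cube. Use the prior
$$
\eta(x)=c_1H^\gamma\sum_{j\in\mathbb Z^p}\sigma_j\,\chi(x/H-a-j),
$$
where the $\sigma_j$ are independent uniform signs and $a\in[0,1]^p$. For small $c_1$, this prior is supported on the Hölder ball. By (C.1), the squared signal norm in each cube is bounded. The expected posterior variance of each sign is thus bounded below by a positive constant. Hence
$$
m_i\ge c_2H^{2\gamma}\sum_j\chi^2(x_i/H-a-j).
$$
Apply (S.2) and average over $a$ to obtain the lower bound.

It follows from (3.1) that $V-V_0\asymp H^{2\gamma}V_0$. Taking $U=v$ and $h=0$ shows that $V_0$ is bounded away from zero. Finally, $e_n=o(H^{2\gamma})$ by the choice of $b$, so Corollary 5.1 applies. ∎

*Proof of Corollary 6.2.* Each group mean is sufficient for that group's main effect and has variance $1/q$. Its minimax risk is $\omega(M\sqrt q)/q$. Groupwise minimax estimation and the product of least favorable priors give matching bounds, so
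$$
r(w)=q^{-1}\omega(M\sqrt q)\sum_iw_i.
$$
Substitution in (3.1) proves the claim. ∎
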